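# RELIABLE BELIEF REVISION FROM LATE DATA

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Kelly, Schulte and Hendricks showed that whatever can be discovered piecemeal from an ordered data stream can be discovered by repeated AGM revision of one fixed theory. They asked what happens when the data arrive out of order. We determine exactly how much disorder their theorem survives, for revision operators defined on all propositions and arrival protocols closed under unions. It survives just in case no infinite set of observations can be reported in every order, and only finitely many observations with infinitely many possible outcomes can be delayed indefinitely. So it fails for natural number data as soon as one report at a time may be arbitrarily late, yet it holds for finite-valued data arriving over any finite number of unsynchronized channels. Sequential revision loses no power under any such protocol.

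## 1. ORDER AND RELIABILITY

An inquirer who revises her beliefs on the total evidence has a choice of policies. She may keep an initial theory on file and revise it afresh whenever the evidence grows, or she may revise whichever theory she currently holds. Kelly, Schulte and Hendricks (1997), henceforth KSH, call these policies *repeated* and *sequential* revision. Under the axioms of Alchourrón, Gärdenfors and Makinson (1985), repeated revision amounts to ranking the possibilities once and for all and believing the best ones that the evidence leaves open. KSH prove that the two policies generate the same methods. They also prove that these methods are as powerful as any others at *piecemeal* discovery, in which each of countably many questions must eventually be answered correctly, though perhaps never all at once.

Both proofs assume that observations are reported in a fixed order, and KSH ask what happens without this assumption. Order has no effect on what is discoverable, since a scientist can set early reports aside until the gaps before them are filled. A repeated reviser cannot do this. She must respond to every body of evidence, gaps and all, and her responses must come from a single ranking.

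The closest earlier studies of revision from unordered data concern convergence to the correct answer to one question. Martin and Osherson (1997) obtain positive results of this kind for first-order inquiry. Baltag, Gierasimczuk and Smets (2016; 2019) show that some plausibility order solves each solvable problem, but that it cannot always be well-founded. Their counterexample relies on purely positive data: it is a chain of worlds in which nothing observable in one world refutes its predecessor. No such chain occurs in the setting of KSH, where every false world is eventually refuted.

In this paper we give a necessary and sufficient condition on the order of arrival for repeated revision to retain its full power of piecemeal discovery (proposition 3). The answer depends on how many outcomes an observation can have. For the natural number data of KSH, one outstanding report at a time is already too much. For finite-valued data, every observation may be subject to indefinite delay without harm, provided that no infinite set of them is wholly unordered.

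## 2. THEORY DISCOVERY FROM LATE DATA

Observations are indexed by natural numbers, called *positions*. Position $p$ has a set $A_p$ of possible outcomes, with $\{0,1\}\subseteq A_p\subseteq\omega$. It is *infinite-valued* if $A_p$ is infinite. The set of *data streams* is $\mathcal N=\prod_p A_p$, and a *proposition* is a subset of $\mathcal N$.

A *record* $e$ assigns outcomes to finitely many positions, and $[e]$ is the set of streams extending it. The sets $[e]$ are a base for the usual, completely metrizable topology on $\mathcal N$. The closed propositions are those that are eventually refuted if false. We write $\varepsilon|D$ for the restriction of $\varepsilon$ to $D$, and $\varepsilon|n$ for its restriction to the interval $[0,n)$. A record $s$ with domain $[0,n)$ is a *segment* of length $\mathrm{lh}(s)=n$. A set of positions *covers* $n$ if it includes $[0,n)$.

A protocol says which sets of observations might have been reported at a given moment.

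**Definition 1** *Protocols*

*A* protocol *is a family of finite sets of positions, called* admissible *sets, such that*

1. *each position belongs to some admissible set,*
2. *the union of two admissible sets is admissible, and*
3. *each nonempty admissible set has an element whose removal leaves an admissible set.*

*A* schedule *is a listing of all the positions, without repetition, each of whose finite initial parts lists an admissible set.*

The second condition ensures that a report which could arrive next remains able to do so when other reports get in first.[1] If $D\subseteq D'$ are admissible, we can pass from $D$ to $D'$ one position at a time through admissible sets: build up $D'$ by condition 3 and take unions with $D$. Hence every increasing sequence of admissible sets with union $\omega$ lies along some schedule.

[1] Families of this kind are known in combinatorics as antimatroids.

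A *setting* consists of the outcome sets and a protocol. In the setting of KSH, each $A_p$ is $\omega$ and the admissible sets are the intervals $[0,n)$.

A *method* receives the reports $(p,\varepsilon(p))$ in the order given by a schedule, and conjectures a proposition after each one. It need not be computable. If $e$ is a finite sequence of reports, $[e]$ is the proposition determined by the corresponding record. Throughout, $\Lambda$ is a countable set of propositions closed under complementation.

**Definition 2** *Piecemeal Discovery*

*A method* piecemeal discovers *the complete $\Lambda$ truth $\iff$ for each stream $\varepsilon$, each schedule and each $\mathcal H\in\Lambda$, from some time onward its conjecture is included in $\mathcal H$ if and only if $\varepsilon\in\mathcal H$.*

For brevity, we then say that the method *solves* $\Lambda$.

## 3. REPEATED AND SEQUENTIAL REVISION

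As in KSH, an AGM operator is a binary operation $+$, defined on all propositions, that satisfies the following axioms.

(AGM 1) $\mathcal K+\mathcal P\subseteq\mathcal P$.

(AGM 2) If $\mathcal P\ne\emptyset$, then $\mathcal K+\mathcal P\neq\emptyset$.

(AGM 3) If $\mathcal K\cap\mathcal P\ne\emptyset$, then $\mathcal K+\mathcal P=\mathcal K\cap\mathcal P$.

(AGM 4) If $\mathcal P\cap(\mathcal K+\mathcal Q)\ne\emptyset$, then $\mathcal K+(\mathcal P\cap\mathcal Q)=\mathcal P\cap(\mathcal K+\mathcal Q)$.

Let $\delta$ be a method with initial conjecture $\mathcal K$. It is *repetitively* AGM if, for some such operator, $\delta(e^\frown q)=\mathcal K+[e^\frown q]$ whenever a report $q$ follows the reports $e$. It is *sequentially* AGM if instead $\delta(e^\frown q)=\delta(e)+[e^\frown q]$.

A *ranking* is a map $r$ from $\mathcal N$ to the ordinals. For nonempty $\mathcal P$, let $\min\mathcal P$ be the set of streams of least rank in $\mathcal P$. Let $r[e]$ be the least rank attained in $[e]$. We use the representation of Grove (1988), in the form of KSH's proposition 1. For each AGM operator and each $\mathcal K$, there is a ranking such that $\mathcal K+\mathcal P=\min\mathcal P$ for all nonempty $\mathcal P$. Conversely, this equation defines an AGM operator if each $\mathcal K$ is assigned a ranking, with $\min\mathcal N=\mathcal K$ when $\mathcal K$ is nonempty.

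So repetitively AGM methods correspond to rankings. We say that a ranking *solves* $\Lambda$ if the method that conjectures $\min[e]$ does.

**Proposition 1** *A ranking solves $\Lambda$ $\iff$ for each $\mathcal H\in\Lambda$ and each $\varepsilon\in\mathcal H$, there is an $n$ such that $\min[\varepsilon|D]\subseteq\mathcal H$ for all admissible $D$ covering $n$.*

Proof: ($\Longleftarrow$) Every schedule eventually covers $n$, so each true member of $\Lambda$ is eventually always entailed. Since the conjectures are nonempty, its complement is then not entailed.

($\Longrightarrow$) If the condition fails for $\mathcal H$ and $\varepsilon$, we can choose counterexamples $D_0\subset D_1\subset\cdots$ with union $\omega$. They lie along a schedule, on which the method fails. □

Sequential revision is indifferent to the protocol. The equivalence of the first two statements below is standard; cf. (Kelly, 1996).

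**Proposition 2** *In every setting, the following statements are equivalent:*

1. *Some method solves $\Lambda$.*
2. *Each member of $\Lambda$ is a countable union of closed sets.*
3. *Some sequentially* AGM *method solves $\Lambda$.*

Proof: Trivially (3) implies (1). Given (1), fix a schedule. Each $\mathcal H\in\Lambda$ is the union, over $n$, of the closed set of streams on which all conjectures after time $n$ entail $\mathcal H$. This yields (2).

Assume (2). Choose closed sets $\mathcal C_0,\mathcal C_1,\dots$ such that each member of $\Lambda$ is the union of some of them. Define
$$h_n(\varepsilon)=\sum\{2^{-j}: j<n\text{ and }\varepsilon\notin\mathcal C_j\}.$$
Each $h_n$ takes finitely many values, and each set $\{h_n\le c\}$ is closed. Moreover:

$(*)$ For each $\varepsilon$ and $k$ there is an $N$ such that, if $n\ge k$, $\zeta\in[\varepsilon|N]$ and $h_n(\zeta)\le h_n(\varepsilon)$, then $\zeta$ and $\varepsilon$ belong to the same sets $\mathcal C_j$ with $j<k$.

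To see this, choose $N$ so that $[\varepsilon|N]$ misses each $\mathcal C_j$, $j<k$, that omits $\varepsilon$. At the least $j<k$ on which the two streams differed, we would have $\varepsilon\in\mathcal C_j$ and $\zeta\notin\mathcal C_j$. Since $2^{-j}$ outweighs all the later terms together, this would give $h_n(\zeta)>h_n(\varepsilon)$.

Let $\xi_0,\xi_1,\dots$ be distinct streams that include a dense subset of each set $\{h_n\le c\}$, and hence of $\mathcal N$. Assign to the theory $\{\xi_n\}$ the following ranking. First comes $\xi_n$. Then come the other $\xi_m$ in order of increasing $h_n$, with ties broken by index. All remaining streams come last. Assign suitable rankings to other theories arbitrarily, and revise sequentially from $\{\xi_0\}$.

Each conjecture is some $\{\xi_n\}$. It is kept until it is refuted, and then it never returns. If the conjectures on $\varepsilon$ stabilize, they stabilize to $\{\varepsilon\}$. Otherwise their indices tend to infinity. When $\{\xi_n\}$ is refuted by evidence $e$, its replacement $\{\zeta\}$ satisfies $\zeta\in[e]$ and, by density, $h_n(\zeta)\le h_n(\varepsilon)$. By $(*)$, each $\mathcal C_j$ containing $\varepsilon$ includes all sufficiently late conjectures. □

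## 4. THE LIMITS OF REPEATED REVISION

Two kinds of disorder matter to a repeated reviser.

**Definition 3** *Delay and Freedom*

*Position $t$* overtakes *position $i$ if some admissible set contains $t$ and omits $i$. A position is* delayable *if infinitely many positions overtake it.*

*A set $I$ of positions is* free *if for each $t\in I$ there is an admissible $D$ with $D\cap I=\{t\}$.*

Thus each member of a free set can be reported before all the others. By closure under unions, its members can then be reported in any order. Our main result is the following.

**Proposition 3** *In every setting, the following statements are equivalent:*

1. *Every solvable $\Lambda$ is solved by a repetitively* AGM *method.*
2. *Every $\Lambda$ consisting of closed propositions and their complements is solved by a repetitively* AGM *method.*
3. *There is no infinite free set, and only finitely many infinite-valued positions are delayable.*

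*When they hold, ranks $\le\omega$ suffice, and every conjecture can be taken to be a singleton.*

By proposition 2, (1) implies (2), since open sets are countable unions of closed sets. Section 5 shows that (3) implies (1), together with the final claim. Section 6 and the appendix show that (2) implies (3). Some examples will indicate where the line falls.

*Deadlines.* Let $d(p)\ge p$, and require that $p$ be reported before any position greater than $d(p)$. No position is delayable. There is no infinite free set either, since all of its members would be delayable. So the theorem of KSH holds, however fast $d$ grows.

*A bounded backlog.* Fix $k\ge1$, and admit a finite set if at most $k$ positions below its maximum are missing from it. Every position is delayable, but a free set has at most $k+1$ members. So the theorem holds for every $k$ if the data are finite-valued. For natural number data it fails already when $k=1$.

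*Several channels.* Fix $k\ge2$, and require only that the positions in each residue class modulo $k$ be reported in order. Every position is delayable, and a free set has at most $k$ members. So the theorem holds for any finite number of finite-valued channels, and fails for two channels carrying natural numbers.

*Arbitrary order.* If all finite sets are admissible, then $\omega$ is free, and the theorem fails even for binary data.

## 5. TOLERABLE DISORDER

Assume statement (3) of proposition 3. Let $F$ be the finite set of delayable, infinite-valued positions.

A stream $\varepsilon$ outside a closed set $\mathcal C$ may generate infinitely many bodies of evidence consistent with $\mathcal C$. The next proposition says that, once $F$ has been reported, finitely many members of $\mathcal C$ account for all of them.

**Proposition 4** *Under this assumption, for each stream $\varepsilon$ and each closed $\mathcal C$ there is a finite set $V(\varepsilon,\mathcal C)\subseteq\mathcal C$ such that, for each admissible $D\supseteq F$, if $[\varepsilon|D]$ meets $\mathcal C$ then it meets $V(\varepsilon,\mathcal C)$.*

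Proof: We first show that every infinite sequence $D_0,D_1,\dots$ of admissible sets has a term that is included in a later term. Suppose not. Passing to a subsequence, we may assume that each position belongs either to almost all terms or to only finitely many. Let $L$ be the set of positions of the first kind. No term is included in $L$, for it would then be included in almost all later terms. So the finite sets $D_j-L$ are nonempty. Each position belongs to only finitely many of them, so after a further thinning they are pairwise disjoint. Choosing one element from each gives an infinite free set, contrary to assumption.

Next, each family $\mathcal J$ of admissible sets is a finite union of families directed under inclusion.[2] For a counterexample $\mathcal J$ has two members $D,D'$ with no common superset in $\mathcal J$. So it is the union of $\{E\in\mathcal J:D\not\subseteq E\}$ and $\{E\in\mathcal J:D'\not\subseteq E\}$. One of these, say the first, is again a counterexample. Put $D_0=D$ and repeat the argument within that subfamily. This produces an infinite sequence in which no term is included in a later one, which is impossible.

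[2] This step is a standard fact about well-quasi-orders. The argument is included for completeness.

Now let $\mathcal J$ consist of the admissible $D\supseteq F$ for which $[\varepsilon|D]$ meets $\mathcal C$. It suffices to find, for each directed subfamily, one stream in $\mathcal C$ that agrees with $\varepsilon$ on all of its members. This is immediate if the subfamily has a greatest member.

Otherwise it has a cofinal sequence $D_0\subsetneq D_1\subsetneq\cdots$, with infinite union $L$. Choose $\zeta_j\in\mathcal C\cap[\varepsilon|D_j]$. A position outside $L$ is overtaken by every member of $L$, so it is delayable. It is not in $F$, so it is finite-valued. By compactness, some subsequence of the $\zeta_j$ converges at every position outside $L$. On $L$ it converges to $\varepsilon$. Its limit belongs to the closed set $\mathcal C$ and is the required stream. □

Given these finite sets, we can use a construction from the theory of first-return recovery of Baire one functions. It is due to Freiling and Vallin (1996/97), and we follow the version of Lecomte (2003, theorem 4), which also uses the lexicographic comparison expressed by $h_n$. Lecomte obtains finite sets from his assumption of a "good basis", which in our terms covers the case in which no position is delayable. Proposition 4 takes the place of that assumption.

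*Proof that (3) implies (1) in proposition 3:* Let $\Lambda$ be solvable, and take $\mathcal C_j$, $h_n$ and $\xi_n$ from the proof of proposition 2. Let $Z_n$ be the least set that contains $\xi_n$ and includes $V(\zeta,\{h_n\le c\})$ whenever $\zeta\in Z_n$ and $c$ is a value of $h_n$ below $h_n(\zeta)$. Each stream contributes finitely many streams, all with smaller values of $h_n$, so $Z_n$ is finite. Also:

$(**)$ If $D\supseteq F$ is admissible and $[\varepsilon|D]$ meets $Z_n$, then some $\zeta\in Z_n\cap[\varepsilon|D]$ has $h_n(\zeta)\le h_n(\varepsilon)$.

For let $\zeta'\in Z_n\cap[\varepsilon|D]$ and $c=h_n(\varepsilon)$. If $h_n(\zeta')\le c$, take $\zeta=\zeta'$. If not, the set $[\zeta'|D]=[\varepsilon|D]$ meets $\{h_n\le c\}$ at $\varepsilon$, so it meets $V(\zeta',\{h_n\le c\})\subseteq Z_n$.

List $Z_0$, then $Z_1$, and so on, listing each $Z_n$ in order of increasing $h_n$. Let the rank of a stream be the place of its first occurrence in the list, or $\omega$ if it never occurs. The list is dense, so each $\min[e]$ is a singleton.

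Let $\varepsilon\in\mathcal H\in\Lambda$, and choose $j$ with $\varepsilon\in\mathcal C_j\subseteq\mathcal H$. If $\varepsilon$ is listed, only finitely many streams precede it, so $\min[\varepsilon|D]=\{\varepsilon\}$ whenever $D$ covers a sufficiently large number.

Suppose $\varepsilon$ is not listed. Take $N$ as in $(*)$ for $k=j+1$, and so large that $F\subseteq[0,N)$ and $[\varepsilon|N]$ misses $Z_0,\dots,Z_j$. Let $D$ be admissible and cover $N$. Let $n$ be least such that $Z_n$ meets $[\varepsilon|D]$. Then $n\geq k$, and the first listed member $\zeta$ of $[\varepsilon|D]$ minimizes $h_n$ on $Z_n\cap[\varepsilon|D]$. By $(**)$, $h_n(\zeta)\le h_n(\varepsilon)$. By $(*)$, $\zeta\in\mathcal C_j\subseteq\mathcal H$.

So the ranking solves $\Lambda$, by proposition 1. □

## 6. TRAPS

For the lower bound, we construct closed hypotheses that force any successful ranking to contain an infinite descending chain. The plan is to find a stream, the *bait*, that must be ranked above some member of each set in a large family of sets $[e]$. The family includes arbitrarily small neighborhoods of a second bait, to which the same argument applies, and so on. Each repetition takes place at a new *level* and uses its own positions.

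A *word at $n$* is a record $w$ whose domain is a nonempty interval $[n,N)$. If $s$ is a segment of length $n$, then $s^\frown w$ is their union. A word is *nonzero at $t$* if it is defined at $t$ and its value there is not $0$.

A *layout* consists of a number $\kappa\ge1$ and, for each pair $g=(\ell,n)$ of natural numbers, the following items. We call $\ell$ the *level* of $g$.

(L1) A set $O_g\subseteq[n,\infty)$ and a number $N_g\ge n$. The sets $O_g$ are pairwise disjoint. We write $O_{>\ell}$ for the union of those of level greater than $\ell$.

(L2) A *bait* $\beta_g$, which assigns outcomes to all positions $\ge n$ and is $0$ outside $O_g$.

(L3) A set $W_g$ of words at $n$, each of which is $0$ outside $O_g\cup O_{>\ell}$. Each has a *grade* in $\{1,\dots,\kappa\}$, and at least one has grade $\kappa$.

(L4) A position $i_g$ in the domain of every word of $W_g$, such that for each $t\in O_g$ and each outcome $a$, only finitely many $w\in W_g$ are nonzero at $t$ and have $w(i_g)=a$.

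A *target* for $g$ is any word at $n$ that is $0$ below $N_g$ and $0$ outside $O_{>\ell}$.

**Definition 4** *Locks and Traps*

*Given a layout and a ranking, a segment $s$ of length $n$ is* locked for $g=(\ell,n)$ *if the following holds. Let $w\in W_g$ have grade $k$. Let $D$ be admissible with $[0,n)\subseteq D\subseteq\mathrm{dom}(s^\frown w)$, and let $w$ be nonzero at $t\in D\cap O_g$. Then each stream in $\min[(s^\frown w)|D]$ extends $s^\frown w'$ for some $w'\in W_g$ that has grade at least $k$ and is nonzero at $t$.*

*A layout is a* trap *if for each ranking $r$, each $g$, each $s$ locked for $g$ and each target $u$ for $g$,*
$$r[s^\frown u]<r(s^\frown\beta_g).$$

The first part of the next proof adapts the locking sequence argument of Blum and Blum (1975), in its Baire category form.

**Proposition 5** *If a setting has a trap, then some $\Lambda$ consisting of closed propositions and their complements is solved by no ranking.*

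Proof: For a segment $s$, a level $\ell$ and a grade $k$, let $T(s,\ell,k)$ be the least set of segments with the following two properties. It contains $s$. Whenever it contains $s'$, it also contains $s'^\frown w$ for each $w\in W_{(\ell,\mathrm{lh}(s'))}$ of grade at least $k$.

Let $\mathcal Y(s,\ell,k)$ be the set of streams all of whose initial segments are extended by members of $T(s,\ell,k)$. This set is closed. Each member of $T(s,\ell,k)$ extends to a stream in it, since words of grade $\kappa$ can be appended forever.

Let $\Lambda$ consist of all the sets $\mathcal Y(s,\ell,k)$, all the singletons $\{s^\frown\beta_{(\ell,\mathrm{lh}(s))}\}$, and their complements. It is countable. Suppose for reductio that a ranking $r$ solves it.

*Claim.* For each segment $s_0$ and each level $\ell$, some $s\in T(s_0,\ell,1)$ is locked for $(\ell,\mathrm{lh}(s))$.

We choose $s_1,\dots,s_\kappa$ in turn. Given $s_{k-1}$, put $T_k=T(s_{k-1},\ell,k)$ and $\mathcal H_k=\mathcal Y(s_{k-1},\ell,k)$. By proposition 1, $\mathcal H_k$ is the union over $m$ of the closed sets
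$$\{\eta\in\mathcal H_k:\ \min[\eta|D]\subseteq\mathcal H_k\text{ for all admissible }D\text{ covering }m\}.$$
By the Baire category theorem, for some $m$ this set includes a nonempty set $\mathcal H_k\cap[e]$, where $e$ is a segment. We may assume $\mathrm{lh}(e)\ge m$. Choose $s_k\in T_k$ extending $e$. Then

$(\dagger)$ $\min[\eta|D]\subseteq\mathcal H_k$ whenever $\eta\in\mathcal H_k\cap[s_k]$ and $D$ is an admissible set covering $\mathrm{lh}(s_k)$.

Put $s=s_\kappa$, $n=\mathrm{lh}(s)$ and $g=(\ell,n)$. Since $T_1\supseteq\dots\supseteq T_\kappa$, the segment $s$ belongs to each $T_k$. It also extends each $s_k$.

Let $w,k,D,t$ be as in definition 4, and let $\zeta\in\min[(s^\frown w)|D]$. Then $\zeta$ extends $s$, and $\zeta(t)\neq0$. The segment $s^\frown w$ belongs to $T_k$, so it extends to a stream in $\mathcal H_k\cap[s_k]$. By $(\dagger)$, $\zeta\in\mathcal H_k$.

By (L4), only finitely many words of $W_g$ are nonzero at $t$ and agree with $\zeta$ at $i_g$. Choose $N$ greater than $t$, $i_g$ and all positions in the domains of these words. Choose $\tau\in T_k$ extending $\zeta|N$. Since $t\ge n\ge\mathrm{lh}(s_{k-1})$, position $t$ lies in one of the words $w'$ appended in forming $\tau$. This word belongs to some $W_{(\ell,n')}$, has grade at least $k$, and is nonzero at $t\in O_g$. By (L1) and (L3), $n'=n$. So $w'\in W_g$, and $w'(i_g)=\tau(i_g)=\zeta(i_g)$. The domain of $w'$ therefore lies below $N$, and $\zeta$ extends $s^\frown w'$. This proves the claim.

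We now construct segments $s^0,s^1,\dots$ such that $s^\ell$ is locked for $g_\ell=(\ell,\mathrm{lh}(s^\ell))$. To obtain $s^0$, apply the claim to the empty segment at level $0$. To obtain $s^{\ell+1}$, pad $s^\ell$ with $0$s to length $N_{g_\ell}$ and apply the claim at level $\ell+1$. Let $\varepsilon_\ell$ be $s^\ell$ followed by the bait $\beta_{g_\ell}$.

Words and baits of level $\ell+1$ are $0$ outside $O_{>\ell}$. So for each $N>\mathrm{lh}(s^\ell)$, the segment $\varepsilon_{\ell+1}|N$ consists of $s^\ell$ followed by a target for $g_\ell$. Since the layout is a trap,
$$r[\varepsilon_{\ell+1}|N]<r(\varepsilon_\ell).$$
But $\{\varepsilon_{\ell+1}\}\in\Lambda$, so by proposition 1, $\min[\varepsilon_{\ell+1}|D]=\{\varepsilon_{\ell+1}\}$ for some admissible $D$. Hence $r[\varepsilon_{\ell+1}|N]=r(\varepsilon_{\ell+1})$ for all large $N$. It follows that $r(\varepsilon_0)>r(\varepsilon_1)>\cdots$, which is impossible for ordinals. □

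It remains to build a trap from each of the two kinds of disorder. The first construction needs only one grade.

**Proposition 6** *A setting with an infinite free set has a trap.*

Proof: Let $I$ be infinite and free. For $t\in I$, choose an admissible $D(t)$ with $D(t)\cap I=\{t\}$. For $g=(\ell,n)$, choose an admissible $G_g$ covering $n$, and a number $N_g$ with $G_g\subseteq[0,N_g)$. Choose pairwise disjoint infinite sets $O_g\subseteq I\cap[N_g,\infty)$. Let $\beta_g$ be $1$ on $O_g$ and $0$ elsewhere.

Assign to the targets $u$ for $g$ distinct positions $t_u\in O_g$, with $t_u$ beyond the domain of $u$ and greater than the least element of $O_g$. Let $w_u$ extend $u$ by a $1$ at $t_u$ and by $0$s elsewhere, continuing past every member of $G_g\cup D(t_u)$. Let $W_g$ consist of these words, and put $\kappa=1$ and $i_g=n$. The only position of $O_g$ at which $w_u$ is nonzero is $t_u$, so this is a layout.

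Let $s$ be locked for $g$, let $u$ be a target, and put $D=G_g\cup D(t_u)$. Both $w_u$ and $\beta_g$ are $0$ below $N_g$ and outside $I$, and both are $1$ at $t_u$. Hence $s^\frown\beta_g\in[(s^\frown w_u)|D]$. By the lock, every stream of least rank in this set extends $s^\frown w_u$. The stream $s^\frown\beta_g$ does not, since it differs from $w_u$ at the least element of $O_g$. So $r[s^\frown u]\le r[s^\frown w_u]<r(s^\frown\beta_g)$. □

**Proposition 7** *A setting with infinitely many delayable, infinite-valued positions has a trap.*

This construction is more delicate, since it may be impossible to withhold more than one report at a time. We use a single delayable position as a *register*. While the register is withheld, a locked method can be made to favor one new value for it after another, each of them ranked below the bait. Each such value then serves to store information while the later part of the stream is rewritten to match a target. Finally the register is withheld again and cleared. The details are in the appendix.

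Propositions 5, 6 and 7 show that statement (2) of proposition 3 fails whenever (3) does. This completes the proof of proposition 3.

## 7. RANKINGS, ORDER, AND RELIABILITY

When the data arrive in order, the choice between repeated and sequential revision makes no difference. Propositions 2 and 3 say exactly when it begins to affect what can be discovered piecemeal. In the settings that violate statement (3), there are refutable hypotheses that a sequential reviser can settle and no repeated reviser can.

This bears on the principle that KSH call the irrelevance of earlier subdata,
$$\mathcal K+[e^\frown q]=(\mathcal K+[e])+[e^\frown q].$$
An operator obeying it generates the same method under either policy. So in those settings, every operator that solves the problem of proposition 5 sequentially must violate it. For natural number data, the mere possibility of one late report at a time makes this principle an obstacle to finding the truth.

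The lower bound uses the assumption, shared with KSH, that revision is defined on all propositions and yields a proposition. That is what makes rankings well-founded. It does not apply to the non-standard agents of Baltag, Gierasimczuk and Smets, whose beliefs need not be entailed by any single consistent proposition.

Two questions remain. Proposition 3 classifies settings; which individual problems can a ranking solve in a setting that violates statement (3)? And what takes the place of free sets when the admissible sets are not closed under unions?

## APPENDIX: PROOF OF PROPOSITION 7

**Proposition 7** *A setting with infinitely many delayable, infinite-valued positions has a trap.*

Proof: We first show that for all $N$ and all $M\ge1$ there are admissible sets $E_1,\dots,E_M$, each covering $N$, none of which includes another. Choose admissible sets $R_1,\dots,R_M$ and delayable positions $p_1,\dots,p_M$ such that $R_1$ covers $N$, $p_j\notin R_j$, and $R_j\cup\{p_j\}\subseteq R_{j+1}$. For $j=M,\dots,1$ in turn, let $E_j$ be the union of $R_j$ with an admissible set that omits $p_j$ and contains a position outside $E_{j+1}\cup\dots\cup E_M$. Such a set exists because $p_j$ is delayable. If $j<j'$, then $E_j\not\subseteq E_{j'}$ by construction, and $p_j\in E_{j'}-E_j$.

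*Construction of the layout.* Put $\kappa=7$. We proceed in stages $\sigma=0,1,\dots$. Stage $\sigma$ is devoted to a pair $g=(\ell,n)$ with $n\le\sigma$, and infinitely many stages are devoted to each pair. When the stage begins, the positions allotted so far form an interval $[0,N)$ with $N\ge\sigma$. The stage allots a nonempty interval $[N,N')$ to $O_g$.

At the first stage devoted to $g$, make the following choices:

- an admissible $B_g$ covering $n$;
- a delayable, infinite-valued position $i_g\ge N$ outside $B_g$, which is the *register*;
- an admissible $G_g\supseteq B_g\cup\{i_g\}$;
- a number $N'=N_g$ with $G_g\subseteq[0,N_g)$.

For each of the infinitely many $t$ that overtake $i_g$, fix an admissible set $D_g(t)$ that includes $B_g\cup\{t\}$ and omits $i_g$. This is possible by closure under unions.

Call the later stages devoted to $g$ its *rounds* $m=1,2,\dots$. We suppress $g$ in the notation for the objects chosen in them. In round $m$, let $u_{m1},\dots,u_{mM}$ be all the targets for $g$ with domain $[n,N)$ and values at most $m$. This list is already determined, since all positions below $N$ have been allotted. It is finite, and it contains the word that is identically $0$.

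Choose admissible sets $E_{m1},\dots,E_{mM}$ covering $N$, none of which includes another, and put
$$S_{mj}=(E_{m1}\cup\dots\cup E_{mM})-E_{mj}.$$
Then $S_{mj}\subseteq[N,\infty)$, and $S_{mj'}$ meets $E_{mj}$ exactly when $j'\ne j$.

Choose distinct positions $x_m$, $y_m$, $z_{mj}$, $v_{mj}$ for $1\le j\le M$, called *tags*. Each tag is to overtake $i_g$ and to exceed all members of $E_{m1}\cup\dots\cup E_{mM}$. Choose distinct nonzero outcomes $a_m$, $b_m$, $c_{mj}$ of the register that were not used in earlier rounds. Choose $N'$ so that $D_g(t)\subseteq[0,N')$ for each tag $t$ of this round.

For each $j$, put into $W_g$ the seven words described in the following table. Each has domain $[n,N')$ and is $0$ except as shown. The word in row $k$ has grade $k$ and is denoted $w^k_{mj}$. The first three do not depend on $j$, and we write $w^1_m$ for the first. The last two columns will be used in the verification.

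| $k$ | register | other entries | evidence $D$ | key $t$ |
|---|---|---|---|---|
| 1 | $a_m$ | $1$ at $x_1,\dots,x_m$ | $D_g(x_m)$ | $x_m$ |
| 2 | $a_m$ | $1$ at $y_m$ | $G_g$ | $i_g$ |
| 3 | $b_m$ | $1$ at $y_m$ | $D_g(y_m)$ | $y_m$ |
| 4 | $b_m$ | $1$ on $S_{mj}$ and at $z_{mj}$ | $E_{mj}$ | $i_g$ |
| 5 | $c_{mj}$ | $1$ on $S_{mj}$ and at $z_{mj}$ | $D_g(z_{mj})$ | $z_{mj}$ |
| 6 | $c_{mj}$ | the nonzero entries of $u_{mj}$, and $1$ at $v_{mj}$ | $G_g$ | $i_g$ |
| 7 | $0$ | the nonzero entries of $u_{mj}$, and $1$ at $v_{mj}$ | $D_g(v_{mj})$ | $v_{mj}$ |

Let the bait $\beta_g$ be $1$ at $x_1,x_2,\dots$ and $0$ elsewhere. In particular, it is $0$ at the register.

Conditions (L1)–(L3) are immediate. Targets are $0$ on $O_g$, and the sets $S_{mj}$ lie in the interval allotted in round $m$, below its tags. So a word of $W_g$ is nonzero at a tag only where the table explicitly says so. For (L4), note that each nonzero register value occurs in only finitely many words. The words with register value $0$ are those of grade 7, and each of these is nonzero at just one position of $O_g$, namely its own tag $v_{mj}$. Thus we have a layout.

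*Verification.* Let $r$ be a ranking and let $s$ be locked for $g$. In each row of the table, the word $w$, the evidence $D$ and the key $t$ satisfy the hypotheses of definition 4.

Consider row 1. On the domain of $w^1_m$, the bait differs from $w^1_m$ only at the register, which $D_g(x_m)$ omits. So $s^\frown\beta_g$ belongs to $[(s^\frown w^1_m)|D_g(x_m)]$. The words of $W_g$ that are nonzero at $x_m$ are the $w^1_{m'}$ with $m'\ge m$. By the lock, each stream of least rank in this set extends $s^\frown w^1_{m'}$ for some such $m'$. The stream $s^\frown\beta_g$ extends none of these, because it is $0$ at the register. Since $m$ was arbitrary,

$$r[s^\frown w^1_m]<r(s^\frown\beta_g)\quad\text{for infinitely many }m.\tag{A}$$

Now fix $m$ and $j$. Let $2\le k\le7$, and let $D$ be the evidence in row $k$. We check two facts.

(i) *The segments $s^\frown w^{k-1}_{mj}$ and $s^\frown w^k_{mj}$ agree on $D$.* For $k=3,5,7$, they differ only at the register, which $D$ omits. For $k=2,6$, they differ only at positions $\ge N_g$, which lie outside $G_g$. For $k=4$, they differ only on $S_{mj}\cup\{y_m,z_{mj}\}$, which is disjoint from $E_{mj}$.

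(ii) *Each $\zeta\in\min[(s^\frown w^k_{mj})|D]$ extends $s^\frown w^k_{mj}$.* By the lock, $\zeta$ extends $s^\frown w'$ for some $w'\in W_g$ of grade at least $k$ that is nonzero at the key. We show that $w'=w^k_{mj}$.

- For $k=3,5,7$, the only words nonzero at the key are $w^{k-1}_{mj}$ and $w^k_{mj}$, and the grade of the former is too low.
- For $k=2,6$, the register belongs to $D$, so $w'$ has the same register value as $w^k_{mj}$. No other word of grade at least $k$ has this value.
- For $k=4$, the register again belongs to $D$, so $w'$ has register value $b_m$. Hence $w'=w^4_{mj'}$ for some $j'$. If $j'\ne j$, choose a position in $S_{mj'}\cap E_{mj}$. There $w'$ is $1$ and $w^4_{mj}$ is $0$, although $\zeta$ agrees with both. So $j'=j$.

Using first (ii) and then (i), we obtain

$$r[s^\frown w^k_{mj}]\ \le\ r[(s^\frown w^k_{mj})|D]\ \le\ r[s^\frown w^{k-1}_{mj}].\tag{B}$$

Finally, let $u$ be any target for $g$. For every sufficiently large $m$, some $u_{mj}$ is $u$ padded with $0$s, and then $w^7_{mj}$ extends $u$. Choose such an $m$ that also satisfies the inequality in (A). Applying (B) for $k=7,6,\dots,2$ gives
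$$r[s^\frown u]\ \le\ r[s^\frown w^7_{mj}]\ \le\ r[s^\frown w^1_m]\ <\ r(s^\frown\beta_g).$$
So the layout is a trap. □
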